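# Limits of Risk-Aware Stabilization of Linear Systems with Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware stability bounds the risk of the state energy by a decaying term plus an offset. We study how much risk-aware feedback can lower this offset. We consider a fully observed, stabilizable linear system with $n$ states and independent zero-mean additive noise, a positive definite quadratic energy, and a law-invariant coherent risk functional. We prove that the risk-neutral Riccati gain is within a factor $O(\min\{n\log^3(2\tau),n^4\})$ of every causal controller, where $\tau$ is the time constant of the gain. The exponents $1$, $3$, and $4$ are optimal. For identically distributed noise, $n$ in the first bound can be replaced by a dilation function of the risk functional. This function is also a worst-case lower bound, up to a constant depending on the functional, if the functional is real-valued on some $\mathcal L^q$ with $q<\infty$. For i.i.d. Gaussian noise, the factor is $O(n\log 2n)$ regardless of $\tau$. Finally, on some systems, every linear controller loses a factor of order $n$ in conditional value-at-risk.

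## I. Introduction

A controller that keeps the state energy small on average may still permit rare, large excursions. To assess such behavior, Chapman and Kalogerias [1] studied stability properties of the form
$$\varrho(\psi(x_t))\le a\lambda^t\psi(\mathbf x)+b,\qquad t\in\mathbb N,\tag{1}$$
where $\varrho$ is a risk functional, $\psi$ is a state energy function, and $\mathbf x$ is the initial condition. Under a moment condition on the noise, they proved that a Schur stable linear system satisfies (1) for every real-valued coherent risk functional on $\mathcal L^q$ [1, Th. 2]. Their parameters $a$ and $\lambda$ do not depend on $\varrho$. The attitude toward risk enters only through the offset $b$.

The design problem is therefore to make $b$ small. Optimizing the offset over feedback gains, and finding a simple controller for a general coherent risk functional, are left open in [1]. Conventional dynamic programming does not apply, and the best controller need not be linear.

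In this work, we compare all causal controllers with a single linear one, the risk-neutral Riccati gain. For independent zero-mean noise and law-invariant coherent risk functionals, we show that no controller improves its offset by more than the state dimension, up to logarithmic factors. We also show that improvements of this size occur.

### A. Literature related to risk-aware stabilization

Riccati-type solutions are known for exponential utility [2] and for a conditional variance constraint [3]. For conditional value-at-risk (CVaR), Chapman and Lessard derived an upper bound for a distributionally robust linear-quadratic problem [4], and Hu et al. synthesized affine controllers for a stationary worst-case CVaR criterion [5]. Sopasakis and Vlahakis obtained additive finite-horizon suboptimality bounds for nested coherent risk functionals [6]. To our knowledge, a multiplicative guarantee for the offset in (1) relative to all causal controllers has not been published.

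Rejection of bounded disturbances is a limiting case of our problem. There, optimal linear state feedback can have arbitrarily high order [7], and nonlinear controllers can outperform linear ones [8]. Boyd and Doyle compared the peak and RMS gains of a fixed linear system in terms of its order [9]. Their estimate and the orthogonality underlying $\mathcal H_2$ control [10] lead to our $n^4$ upper bound.

Our nearly linear bound needs a different argument. We run the competing controller on partially resampled noise and reconstruct the Riccati trajectory from the result. This argument adapts symmetrization and the dyadic decomposition of triangular truncation [11].

### B. Contributions

All results concern the model of Section II: full state observation, independent zero-mean noise, quadratic energy, and law-invariant coherent risk.

Our first contribution is a suboptimality bound for the Riccati gain that is uniform over risk functionals and noise distributions (Theorem 1). Our second is to determine how the bound depends on the risk functional when the noise is identically distributed (Theorem 2). Our third is a nearly linear bound without a time constant for i.i.d. Gaussian noise (Theorem 3). Finally, we prove matching lower bounds, up to logarithmic factors, and limitations of linear and of risk-independent controllers (Theorem 4). We do not compute the exactly optimal controller for a given system.

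### C. Organization, notation, and terminology

Section II formulates the problem, Section III proves the upper bounds, and Section IV gives the examples that prove the lower bounds. Section V concludes. Supporting lemmas appear in the Appendix.

The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $|\cdot|_2$, and $|\cdot|_{\mathrm F}$. We write $z_+=\max\{z,0\}$. Probability and expectation are $P$ and $E$, and $g$ is a standard Gaussian variable. The letters $c$ and $C$ without subscripts denote positive absolute constants, which may change between occurrences. Constants in $O(\cdot)$ are also absolute.

## II. Risk-aware stabilization

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,1,\dots,\tag{2}$$
with $x_t\in\mathbb R^n$ and $\psi(x)=x^\top Rx$, where $R$ is positive definite. Throughout, $(A,B)$ is stabilizable and $B$ has full column rank. The $w_t$ are independent, zero-mean, and square integrable.

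A *controller* $\pi$ selects $u_t$ as a Borel function of $(x_0,\dots,x_t)$ and of a random seed $\varsigma$ that is independent of the noise. It may be designed with full knowledge of the noise distributions and the risk functional. Let $\mathcal F_t=\sigma(\varsigma,w_s:s<t)$ for $t\le\infty$.

For $Z\ge0$ and $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(Z)=\inf_{s\ge0}\big(s+\alpha^{-1}E(Z-s)_+\big).\tag{3}$$

**Definition 1 (Risk functionals).** The class $\mathcal R$ consists of the maps
$$\varrho(Z)=\sup_{\mu\in\mathcal M}\int_{(0,1]}\mathrm{CVaR}_\alpha(Z)\,\mu(d\alpha),\qquad Z\ge0,\tag{4}$$
where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$.

Every real-valued law-invariant coherent risk functional on $\mathcal L^q$ of an atomless space, $1\le q<\infty$, has this form [12], [13]. So does the essential supremum.

Each $\varrho\in\mathcal R$ is monotone, positively homogeneous, subadditive, and continuous along increasing sequences. It dominates the mean. Jensen's inequality in (3) gives
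$$\varrho(E(Z\mid\mathcal G))\le\varrho(Z)\tag{5}$$
for every sub $\sigma$-algebra $\mathcal G$. Consequently,
$$\|y\|_\varrho:=\varrho(|y|^2)^{1/2}$$
satisfies the triangle inequality, including for series, and does not increase under conditional expectation.

**Definition 2 (Stability and offsets).** Following [1], a closed loop is *stable with respect to $\varrho$* with parameters $(\lambda,a,b)$, where $\lambda\in[0,1)$ and $a\ge0$, if (1) holds for every $\mathbf x$. For the trajectory of $\pi$ from $x_0=0$, define
$$b_\varrho(\pi)=\sup_t\varrho(\psi(x_t)),\qquad b^\infty_\varrho(\pi)=\limsup_{t\to\infty}\varrho(\psi(x_t)).$$
By convention, $b_\varrho^\infty(\pi)=\infty$ if $b_\varrho(\pi)=\infty$.

Every offset in (1) is at least $b_\varrho(\pi)$. The next quantity measures the effect of making a cost $n$ times larger and $n$ times rarer. It is a rescaled dilation norm from the theory of rearrangement-invariant spaces [14].

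**Definition 3 (Dilation function).** Let $\chi$ be a Bernoulli variable with mean $1/n$, independent of all other variables. Define
$$h_\varrho(n)=\sup\Big\{\frac{\varrho(n\chi Z)}{\varrho(Z)}:\ Z\ge0,\ 0<\varrho(Z)<\infty\Big\}.$$

By (5) and monotonicity, $1\le h_\varrho(n)\le n$.

**Example 1 (Conditional value-at-risk).** For $\mathrm{CVaR}_\alpha$, we have $h_\varrho(n)=\min\{n,1/\alpha\}$. Indeed, $\mathrm{CVaR}_\alpha(n\chi Z)\le E(Z)/\alpha$, and $Z=1$ attains the stated value.

**Example 2 (Mean-upper-semideviation).** Let $\varrho(Z)=E(Z)+\beta\|(Z-E(Z))_+\|_q$ with $\beta\in(0,1]$. Then $\beta\|Z\|_q\le\varrho(Z)\le2\|Z\|_q$. Hence $h_\varrho(n)$ is within a factor $2/\beta$ of $n^{1-1/q}$.

Let $\mathbf x^\top H\mathbf x$ be the minimum of $\sum_{t\ge0}\psi(x_t)$ over noise-free trajectories from $\mathbf x$. The minimizing controller is $u_t=-Kx_t$, with the *Riccati gain* $K=(B^\top HB)^{-1}B^\top HA$. We denote this controller by $K$. With $F=A-BK$, the Riccati equation gives
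$$H=R+F^\top HF,\qquad B^\top HF=0.\tag{6}$$
Define
$$\tau=\lambda_{\max}(R^{-1}H)\ge1,\qquad L=\lceil4\log_2(2\tau)\rceil\ge4.$$
We call $\tau$ the *time constant* because $F^\top HF\preceq(1-1/\tau)H$.

## III. Limits of risk-aware feedback for stochastic linear systems

**Theorem 1 (One gain for all risk functionals).** Consider the system (2) under the assumptions of Section II, and let
$$\Gamma=\min\{16nL^3,\ 25n^4\}.$$
For every $\varrho\in\mathcal R$ and every controller $\pi$,
$$b_\varrho(K)\le\Gamma\,b_\varrho(\pi),\qquad b^\infty_\varrho(K)\le\Gamma\,b^\infty_\varrho(\pi).$$
In particular, if some controller achieves stability with respect to $\varrho$ with offset $b$, then $K$ achieves it with parameters $(1-1/\tau,\,2\tau,\,2\Gamma b)$.

**Remark 1 (Discussion of Theorem 1).** The gain $K$ depends only on $(A,B,R)$. Besides providing a controller, the theorem provides the lower bound $b_\varrho(K)/\Gamma$ on the offset of every nonlinear, time-varying, or randomized controller. The noise need not be identically distributed, symmetric, or light-tailed. Control effort can be included in $\psi$ by appending $u_{t-1}$ to the state. When $\varrho$ is the essential supremum, the theorem bounds the ratio of peak amplitudes by $4\sqrt{nL^3}$.

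*Proof.* Change coordinates so that $R=I$ and $B^\top HB=I$. Assume $b_\varrho(\pi)<\infty$. Let $x$ and $x^\circ$ be the trajectories of $\pi$ and $K$ from the origin, and put $v_t=u_t+Kx_t$. Extend all signals by zero to negative times. We have
$$x_{t+1}=Fx_t+Bv_t+w_t,\qquad w_t=x_{t+1}-E(x_{t+1}\mid\mathcal F_t).\tag{7}$$
Thus $x$, $w$, and $v$ are bounded in $\mathcal L^2$, and the series below converge absolutely in $\mathcal L^2$.

It suffices to find $c_k\ge0$ such that
$$\|x_t^\circ\|_\varrho\le\sum_{k\in\mathbb Z}c_k\|x_{t+k}\|_\varrho,\qquad\sum_kc_k\le\sqrt\Gamma.\tag{8}$$
Taking the supremum or upper limit in $t$ then gives the two inequalities. The stability statement follows because the trajectory of $K$ from $\mathbf x$ is $F^t\mathbf x+x_t^\circ$, and $|F^t\mathbf x|^2\le\tau(1-1/\tau)^t|\mathbf x|^2$.

*Step 1: An identity.* Put $\theta_j=F^{j-1}B$ for $j\ge1$ and $\theta_j=0$ otherwise. Let $G_j=\theta_j^\top H$ and $\eta=(1-1/\tau)^{1/2}$. Then
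$$|\theta_j|_2\le\eta^{j-1},\qquad|G_j|_2\le\sqrt\tau\,\eta^{j-1},\qquad(1-\eta)^{-1}\le2\tau.\tag{9}$$
Define
$$(\Theta v)_t=\sum_r\theta_{t-r}v_r,\qquad(\Theta^*x)_r=\sum_t\theta_{t-r}^\top x_t.$$
Since $H=\sum_{k\ge0}(F^\top)^kF^k$, (6) shows that $\Theta^*\Theta=I$. Hence $\Theta$ is an isometry on $\ell^2(\mathbb Z)$.

The coefficient of $w_s$ in $(\Theta^*x^\circ)_r$ is $G_{s-r+1}$ if $s\ge r$, and it is $B^\top HF^{r-s}=0$ if $s<r$. Using $x=x^\circ+\Theta v$, we obtain
$$\Theta^*x=v+e,\qquad e_r:=\sum_{j\ge1}G_jw_{r+j-1},\tag{10}$$
and therefore
$$x^\circ=(I-\Theta\Theta^*)x+\Theta e.\tag{11}$$

*Step 2: The bound $25n^4$.* By (10), $v_r=E((\Theta^*x)_r\mid\mathcal F_r)$. Therefore,
$$\|x_t^\circ\|_\varrho\le\|x_t\|_\varrho+\sum_{i,j\ge1}|\theta_i|_2|\theta_j|_2\,\|x_{t-i+j}\|_\varrho.$$
By Lemma 1 (Appendix), the coefficients sum to at most $1+4n^2\le5n^2$.

*Step 3: Recovering $e$ by resampling.* Fix $m\in\mathbb N$. Partition $\mathbb Z$ into blocks of $m$ consecutive integers, with a uniformly random shift. Give the blocks independent fair signs, and let $\epsilon_s$ be the sign of the block containing $s$. Let $w'$ be a copy of $w$. Take the signs, the shift, $w'$, and $\mathcal F_\infty$ to be independent. Define
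$$\tilde w_s=\tfrac12(w_s+w_s')+\tfrac12\epsilon_s(w_s-w'_s),\qquad\sigma_r=\epsilon_{r+m-1}.$$
Because the noise is independent over time, $(\varsigma,\tilde w)$ has the same distribution as $(\varsigma,w)$. If $y$ is a function of $(\varsigma,w)$, let $\tilde y$ be the same function of $(\varsigma,\tilde w)$.

The input $\tilde v_r$ involves $\epsilon_s$ only for $s\le r-1$, whereas $\sigma_r$ is the sign of a later block. Thus
$$E(\sigma_r\tilde v_r\mid\mathcal F_\infty)=0.$$
Also, $E(\sigma_r\epsilon_{r+j-1})=(1-|j-m|/m)_+$. Since $w'$ has mean zero, for $j\ge1$,
$$E(\sigma_r\tilde w_{r+j-1}\mid\mathcal F_\infty)=\Big(\min\big\{1,\tfrac jm\big\}-\min\big\{1,\tfrac j{2m}\big\}\Big)w_{r+j-1}.\tag{12}$$

Let $U=\Theta\,\mathrm{diag}(\sigma_r)\,\Theta^*$. For any $\mathcal L^2$-bounded sequence $y$ of $\mathcal F_\infty$-measurable vectors, put
$$\mathcal U_my=E(U\tilde y\mid\mathcal F_\infty).$$
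Apply (10) to $\tilde x$ and sum over $m=1,2,4,\dots,2^{L-1}$. The weights in (12) telescope to $1-\min\{1,j2^{-L}\}$. Using (7) to express the remaining noise terms, we find
$$\Theta e=\sum_{l=0}^{L-1}\mathcal U_{2^l}x+\mathcal Ex,$$
where
$$(\mathcal Ey)_t=\sum_{i,j\ge1}\min\{1,j2^{-L}\}\,\theta_iG_j\big(y_{t-i+j}-E(y_{t-i+j}\mid\mathcal F_{t-i+j-1})\big).$$
By (11),
$$x^\circ=\mathcal Tx,\qquad\mathcal T:=I-\Theta\Theta^*+\sum_{l=0}^{L-1}\mathcal U_{2^l}+\mathcal E.\tag{13}$$

*Step 4: Bounds on $\mathcal T$.* The block $U_{t,s}$ of $U$ is independent of $\mathcal F_\infty$. By stationarity of $\sigma$, the number $\gamma_{s-t}=(E|U_{t,s}|_2^2)^{1/2}$ depends only on $s-t$. The conditional Cauchy–Schwarz inequality gives
$$|E(U_{t,s}\tilde y_s\mid\mathcal F_\infty)|^2\le\gamma_{s-t}^2\,E(|\tilde y_s|^2\mid\mathcal F_\infty).$$
By (5) and law invariance,
$$\|(\mathcal U_my)_t\|_\varrho\le\sum_k\gamma_k\|y_{t+k}\|_\varrho.$$
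Lemma 2 (Appendix) gives $\sum_k\gamma_k\le3\sqrt{nL}$. The same lemma with $\sigma\equiv1$ applies to $\Theta\Theta^*$.

By (9) and $2^L\ge16\tau^4$, the norms of the matrix coefficients of $\mathcal E$ sum to at most $2^{-L}\cdot2\tau\cdot4\tau^{5/2}\le1/2$. Centering a vector at most doubles its norm. Hence there are $c_k\ge0$, independent of $\varrho$ and $y$, such that
$$\|(\mathcal Ty)_t\|_\varrho\le\sum_kc_k\|y_{t+k}\|_\varrho,\qquad\sum_kc_k\le2+3(L+1)\sqrt{nL}\le4\sqrt{nL^3}.\tag{14}$$
Together with (13) and Step 2, this proves (8). ∎

For i.i.d. noise, $K$ minimizes the long-run mean energy. One may therefore expect a smaller factor for risk functionals that are close to the mean.

**Theorem 2 (Dependence on the risk functional).** Suppose additionally that the noise is identically distributed. For every $\varrho\in\mathcal R$ and every controller $\pi$ with $b_\varrho(\pi)<\infty$, the trajectory $x$ of $\pi$ from the origin satisfies
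$$b_\varrho(K)\le32L^3\limsup_{t\to\infty}\varrho(n\chi\psi(x_t))\le32L^3\,h_\varrho(n)\,b_\varrho^\infty(\pi).$$

**Remark 2 (Discussion of Theorem 2).** Up to the factor $32L^3$, the most that feedback can achieve is to make the excursions of the energy $n$ times smaller and $n$ times more frequent. For the mean-upper-semideviation of order $q$, the possible improvement is thus at most of order $n^{1-1/q}L^3$. Illustration 1 will realize this mechanism with a delay line.

*Proof.* Retain the preceding notation. The operators $I-\Theta\Theta^*$ and $U$ are contractions on $\ell^2$. Jensen's inequality and the bound on the coefficients of $\mathcal E$ therefore give
$$\sum_tE|(\mathcal Ty)_t|^2\le(L+2)^2\sum_tE|y_t|^2.\tag{15}$$

Fix $\alpha\in(0,1]$, $T\in\mathbb N$, and $\kappa_1,\dots,\kappa_T\ge0$. For $1\le s\le T$, let $y'_s$ be the projection of $x_s$ onto the centered ball of radius $\sqrt{\kappa_s}$. For other $s$, let $y'_s=x_s$. Then $y=x-y'$ vanishes outside $[1,T]$, and $|y_s|^2\le(\psi(x_s)-\kappa_s)_+$ on that interval. By (13),
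$$\mathrm{CVaR}_\alpha(\psi(x_t^\circ))\le2\,\mathrm{CVaR}_\alpha(|(\mathcal Ty')_t|^2)+2\alpha^{-1}E|(\mathcal Ty)_t|^2.$$
Sum over $t$. Bound the first term by (14) and Cauchy–Schwarz, and the second by (15), to obtain
$$\sum_{t=1}^T\mathrm{CVaR}_\alpha(\psi(x_t^\circ))\le32L^3\sum_{s=1}^T\big(n\kappa_s+\alpha^{-1}E(\psi(x_s)-\kappa_s)_+\big)+D_T(\alpha),$$
where
$$D_T(\alpha)=8\sqrt{nL^3}\sum_{t=1}^T\sum_{k>T-t}c_k\,\mathrm{CVaR}_\alpha(\psi(x_{t+k})).$$
By (3), the infimum of the $s$th summand over $\kappa_s$ is $\mathrm{CVaR}_\alpha(n\chi\psi(x_s))$. Take these infima and integrate against any $\mu\in\mathcal M$. Since $\sum_kc_k<\infty$,
$$\int D_T\,d\mu\le8\sqrt{nL^3}\,b_\varrho(\pi)\sum_{k\ge1}c_k\min\{k,T\}=o(T).$$
Consequently,
$$\frac1T\sum_{t=1}^T\int\mathrm{CVaR}_\alpha(\psi(x_t^\circ))\,\mu(d\alpha)\le\frac{32L^3}T\sum_{s=1}^T\varrho(n\chi\psi(x_s))+o(1).$$

The summands on the left are nondecreasing in $t$, because $x_t^\circ$ has the distribution of $E(x_{t+1}^\circ\mid w_1,\dots,w_t)$. Letting $T\to\infty$ therefore bounds each of them by $32L^3\limsup_s\varrho(n\chi\psi(x_s))$. Take the supremum over $t$ and $\mu$, and apply Definition 3. ∎

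**Theorem 3 (Gaussian noise).** Suppose that the noise is i.i.d. Gaussian. For every $\varrho\in\mathcal R$ with $\varrho(g^2)<\infty$ and every controller $\pi$,
$$b_\varrho(K)\le\min\{Cn\log(2n),\ \varrho(g^2)\}\;b_\varrho^\infty(\pi).$$

**Remark 3 (Discussion of Theorem 3).** The bound $\varrho(g^2)$ is elementary, but it grows without limit as the risk level of CVaR tends to zero. The other bound depends only on the dimension. Illustration 3 will show that it fails for noise taking two values.

*Proof.* Let $W$ be the noise covariance, and assume $b_\varrho(\pi)<\infty$. The energy $\psi(x_t^\circ)$ is a nonnegative combination of squared standard Gaussians with total weight at most $\mathrm{tr}(HW)$. Hence
$$b_\varrho(K)\le\varrho(g^2)\,\mathrm{tr}(HW).\tag{16}$$
By (6) and (7),
$$E(x_{t+1}^\top Hx_{t+1})-E(x_t^\top Hx_t)=\mathrm{tr}(HW)+E|v_t|^2-E|x_t|^2.$$
Averaging over $t$ gives $\mathrm{tr}(HW)\le b_\varrho^\infty(\pi)$, which proves the bound $\varrho(g^2)$.

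For $\xi\in\mathbb R^n$ and $t\ge1$, the same equations give
$$\sum_{k\ge0}(F^k\xi)^\top x_{t+k}=\xi^\top H(x_t-w_{t-1})+\sum_{j\ge0}(F^j\xi)^\top Hw_{t+j-1}.$$
Condition on $(w_s)_{s\ge t-1}$. The first term on the right becomes a constant, and the second is a centered Gaussian. By symmetry and the triangle inequality, adding a constant to this Gaussian cannot reduce its norm $\|\cdot\|_\varrho$. Letting $t\to\infty$ yields
$$\varrho(g^2)\sum_{j\ge0}|W^{1/2}HF^j\xi|^2\le b_\varrho^\infty(\pi)\Big(\sum_{k\ge0}|F^k\xi|\Big)^2.$$
Apply Lemma 3 (Appendix) to the matrices $H^{1/2}FH^{-1/2}$, $H^{-1/2}$, and $H^{1/2}WH^{1/2}$. It gives $\varrho(g^2)\,\mathrm{tr}(HW)\le Cn\log(2n)\,b_\varrho^\infty(\pi)$. Now use (16). ∎

## IV. Illustrative examples

We say that $\pi$ *loses a factor* $\gamma$ for $\varrho$ if $b_\varrho^\infty(\pi)\ge\gamma\,b_\varrho(\pi')$ for some controller $\pi'$ with $0<b_\varrho(\pi')<\infty$. This bounds both offset ratios in Theorem 1 from below. A *linear* controller is deterministic and linear in the state history. It may be time-varying.

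**Theorem 4 (Lower bounds).** Let $n\ge16$. Each statement below holds for some system (2) with $n$ states and i.i.d. zero-mean noise.

1. Given $\varrho\in\mathcal R$ that is real-valued on some $\mathcal L^q$ with $q<\infty$, the gain $K$ loses a factor $c_\varrho h_\varrho(n)$, and $\tau\le n$. Here $c_\varrho>0$ depends only on $\varrho$.
2. Given $\varrho\in\mathcal R$ with $\varrho(g^2)<\infty$, the noise is Gaussian and $K$ loses a factor $c\min\{n,\varrho(g^2)\}$.
3. For some $\alpha$, every controller loses a factor $c\sqrt n$ either for the mean or for $\mathrm{CVaR}_\alpha$.
4. For some $\alpha$, every linear controller loses a factor $cn$ for $\mathrm{CVaR}_\alpha$, and $\tau\le n^2$.
5. For some $\alpha$, the gain $K$ loses a factor $cn^4$ for $\mathrm{CVaR}_\alpha$. The noise takes two values, and $L\le Cn\log n$.

**Remark 4 (Discussion of Theorem 4).** Parts 1 and 2 match Theorems 2 and 3 up to logarithmic factors and, in Part 1, the constant $c_\varrho$. Part 4 shows that the power of $n$ in $nL^3$ cannot be reduced, even by tuning a linear controller to the risk functional and the noise. Part 3 shows that any controller chosen independently of the risk functional can lose a power of $n$. By Part 5, $n^4$ is the exact worst-case order for $K$ when $\tau$ is unrestricted, and no bound $CnL^{3-\varepsilon}$ with $\varepsilon>0$ holds.

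The following illustrations prove the theorem. Where necessary, we append states with zero dynamics to reach dimension $n$.

**Illustration 1 (Spreading energy over time; Parts 1–3).** Let $m=n-2$, and consider the state $(p,z,y^1,\dots,y^m)$ with
$$p_{t+1}=\omega_t,\qquad z_{t+1}=u_t,\qquad y^1_{t+1}=p_t-u_t,\qquad y^{j+1}_{t+1}=y^j_t.\tag{17}$$
The scalar noise $\omega_t$ is i.i.d. and symmetric. Take
$$\psi_1=z^2+(p^2+|y|^2)/m.$$
With zero input and noise, $\psi_1$ does not increase and vanishes after $m+1$ steps. Thus $\tau\le m+1$.

The input-dependent part of the noise-free total energy is $\sum_t(u_t^2+(p_t-u_t)^2)$. Hence the Riccati controller is $u_t=p_t/2$. Writing $0$ for the zero controller,
$$b_\varrho^\infty(K)\ge\tfrac14\varrho(\omega_0^2),\qquad b_\varrho(0)\le\tfrac1m\varrho\Big(\sum_{i=1}^n\omega_i^2\Big).\tag{18}$$

*Part 1.* Choose $Z$ with $\varrho(n\chi Z)\ge h_\varrho(n)\varrho(Z)/2$, and let $\omega_t^2$ have the distribution of $n\chi Z$. By (18), it suffices to show that independent copies satisfy
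$$\varrho\Big(\sum_{i=1}^n\chi_iZ_i\Big)\le C_\varrho\,\varrho(Z).$$
This is an inequality of Johnson and Schechtman [15], and we include a short proof.

Let $Y_k$ be the $k$th largest summand. A union bound gives $P(Y_k>s)\le P(Z>s)^k/k!$ for $s\ge0$. Thus $\varrho(Y_k)\le\varrho(Z)$ for every $k$. For $k\ge2q$, Markov's inequality and integration also give $E(Y_k^q)\le2(EZ)^q/k!$. A real-valued coherent risk functional on $\mathcal L^q$ is bounded by a multiple of $\|\cdot\|_q$ [16, Th. 6.6]. Sum the first bound over $k<2q$ and the second over $k\ge2q$, and use $EZ\le\varrho(Z)$.

*Part 2.* Let $\omega_t$ be standard Gaussian. For $s\ge0$,
$$P\Big(\sum_{i=1}^n\omega_i^2>s\Big)\le2^{n/2}e^{-s/4},\qquad P(g^2>s)\ge ce^{-s}.$$
Therefore $\sum_i\omega_i^2$ is stochastically dominated by $Cn+4g^2$, and (18) gives the claim.

*Part 3.* Use the energy $z^2+(p^2+|y|^2)/\sqrt m$ and put $\alpha=n^{-3}$. Let $\omega_t$ equal $1$ and $-1$ with probability $\alpha$ each, and $0$ otherwise.

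The controller $u_t=p_t$ has mean energy at most $4\alpha$. The zero controller has energy $J/\sqrt m$, where $J$ counts the nonzero entries of $(p,y)$. Its CVaR is at most $2/\sqrt m$, because
$$\mathrm{CVaR}_\alpha(J)\le1+\alpha^{-1}E\tbinom J2\le1+2n^2\alpha\le2.$$

Now consider any controller. If $P(|u_t|\ge1/2)\ge\alpha$ infinitely often, then its asymptotic CVaR offset is at least $1/4$. Otherwise, $E(p_t-u_t)^2\ge\alpha/4$ for all large $t$, and its asymptotic mean offset is at least $\sqrt m\,\alpha/4$. It loses a factor $\sqrt m/16$ in either case.

**Illustration 2 (The need for nonlinear feedback; Part 4).** Let $m$ be the largest power of two not exceeding $n-2$. There are two $\pm1$ sequences of length $m$ whose aperiodic autocorrelations cancel at all nonzero lags [17]. They yield vectors $S_1,\dots,S_m\in\{\pm(2m)^{-1/2}\}^2$ such that $\sum_jS_j^\top S_{j+k}$ equals $1$ for $k=0$ and $0$ otherwise. Here $S_j=0$ outside $[1,m]$.

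Use (17) with
$$\psi=\psi_1+\Big|\sum_jS_jy^j\Big|^2.$$
Since $\psi_1\le\psi\le(m+1)\psi_1$, we have $\tau\le n^2$. Put $\alpha=4^{-m}$. Let $|\omega_t|=\sqrt m$ with probability $\alpha$, and $|\omega_t|=1$ otherwise.

Consider the controller that sets $u_t=p_t$ if $|p_t|\le1$ and $u_t=0$ otherwise. If $J$ counts the nonzero entries of $y$, then $\psi\le2+J+J^2$ and $P(J\ge2)\le m^2\alpha^2/2$. Taking $s=4$ in (3), its CVaR offset is at most $4+m^4\alpha\le5$.

Under a linear controller, $p_t-u_t=\sum_{s\le t}f_{t,s}p_s$ for deterministic coefficients $f_{t,s}$. If $f_{s,s}\le1/2$ infinitely often, conditioning $z_{s+1}$ on $p_s$ shows that the asymptotic offset is at least $m/4$.

Otherwise, write $\sum_jS_jy_t^j=\sum_s\Xi_{t,s}p_s$, where $\Xi_{t,s}=\sum_jS_jf_{t-j,s}$. For all large $s$,
$$\sum_{k=1}^mS_k^\top\Xi_{s+k,s}=f_{s,s}>\tfrac12.$$
Thus the absolute values of the entries of $\Xi_{s+1,s},\dots,\Xi_{s+m,s}$ sum to at least $\sqrt{m/2}$. Averaging over $s$ shows that, for some coordinate $i\in\{1,2\}$,
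$$\limsup_{t\to\infty}\sum_{k=1}^m|\Xi^i_{t,t-k}|\ge\sqrt{m/8}.$$
Condition this coordinate of $\sum_jS_jy_t^j$ on $p_{t-1},\dots,p_{t-m}$. Their signs agree with those of the coefficients with probability at least $2^{-m}\ge\alpha$. Hence the asymptotic offset is at least $m/8$. Every linear controller therefore loses a factor $m/40\ge n/120$.

**Illustration 3 (Many time scales; Part 5).** Let $k=\lfloor n/4\rfloor$ and $N=2k$. Let $M=C_1N^5$, where $C_1$ is a sufficiently large absolute integer. Put $a_j=M^{-2j}$ and $\varepsilon=M^{-2N-3}$. In terms of the standard basis of $\mathbb R^N$, define
$$d_1=\mathbf e_1,\qquad d_j=\mathbf e_j-\mathbf e_{j-1}\quad(2\le j\le k),\qquad d_j=\mathbf e_j+k\mathbf e_k\quad(k<j\le N).$$
The state is $(z,\xi)\in\mathbb R^N\times\mathbb R^N$, and
$$z_{t+1}=u_t,\qquad\xi^j_{t+1}=(1+a_j)\xi_t^j+a_j(\omega_t-d_j^\top u_t),\qquad\psi=|z|^2+\varepsilon|\xi|^2,\tag{19}$$
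where the $\omega_t$ are independent fair signs.

Let $D$ be the matrix with rows $d_j^\top$. Forward substitution shows that the entries of $D^{-1}$ have magnitude at most $k$, so $|D^{-1}|_2\le N^2$. Without noise, the feedback $u=2D^{-1}\xi$ gives $\xi^j_{t+1}=(1-a_j)\xi^j_t$. Hence the system is stabilizable and $\tau\le(4N^4+1)/(a_N\varepsilon)$. In particular, $L\le Cn\log n$.

Lemma 4 (Appendix) constructs a nonlinear controller with $\psi(x_t)\le C$ on every noise path. Lemma 5 shows that, under $K$, the impulse response from $\omega$ to $z^k$ has absolute sum at least $k^2/2$.

Choose $T$ so that the first $T$ terms have absolute sum at least $k^2/3$, and put $\alpha=2^{-T}$. Conditioning on the corresponding $T$ signs gives $\mathrm{CVaR}_\alpha(\psi(x_t^\circ))\ge k^4/9$ for all large $t$. This proves Part 5 and completes the proof of Theorem 4. ∎

## V. Conclusion

For fully observed linear systems with independent zero-mean noise and quadratic energy, the Riccati gain approximates the best offset for all law-invariant coherent risk functionals at once. The factor is linear in the dimension up to logarithms of the time constant. For identically distributed noise, it is governed by the dilation function of the risk functional. The examples identify two sources of improvement: spreading a disturbance over time, and treating disturbances differently according to their size. Open problems include the extension to partial observation and the gap between $\sqrt n$ and $nL^3$ for the best nonlinear controller that is independent of the risk functional.

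## Appendix

Lemmas 1 and 2 use the notation from the proof of Theorem 1. The first is the estimate of Boyd and Doyle [9].

**Lemma 1.** $\sum_{j\ge1}|\theta_j|_2\le2n$.

*Proof.* The block matrix $(\theta_{t-r})_{t\ge0,\,r<0}=(F^t\theta_{-r})$ has rank at most $n$. As a submatrix of $\Theta$, it has norm at most one. Its nuclear norm is therefore at most $n$. The nuclear norm bounds the sum of the spectral norms of any blocks in distinct block rows and columns. Apply this to $\theta_1,\theta_3,\dots$ and to $\theta_2,\theta_4,\dots$. ∎

**Lemma 2.** Let $(\sigma_r)_{r\in\mathbb Z}$ be a stationary real process with $|\sigma_r|\le1$. Put $U=\Theta\,\mathrm{diag}(\sigma_r)\,\Theta^*$ and $\gamma_k=(E|U_{0,k}|_2^2)^{1/2}$. Then $\sum_{k\in\mathbb Z}\gamma_k\le3\sqrt{nL}$.

*Proof.* The operator $U$ is a self-adjoint contraction with blocks
$$U_{t,s}=\sum_r\sigma_r\theta_{t-r}\theta_{s-r}^\top.$$
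Thus $\gamma_0\le1$, and stationarity gives $\gamma_{-k}=\gamma_k$.

For $t<0\le s$, we have $U_{t,s}=U_{t,0}(F^\top)^s$. The corner $(U_{t,s})_{t<0\le s}$ therefore has rank at most $n$, so its squared Frobenius norm is at most $n$. It contains $k$ blocks with $s-t=k$. Taking expectations gives
$$\sum_{k\ge1}k\gamma_k^2\le n.$$
By Cauchy–Schwarz and $L\ge4$,
$$\sum_{k=1}^{2^L}\gamma_k\le\sqrt{n(1+L\ln2)}\le\sqrt{nL}.$$
By (9), $\gamma_k\le\tau\eta^k$, so the terms with $k>2^L$ sum to at most $2\tau^2e^{-8\tau^3}\le1/2$. The total is at most $2\sqrt{nL}+2\le3\sqrt{nL}$. ∎

**Lemma 3.** Let $F,J,W$ be real $n\times n$ matrices, where $F$ is Schur stable, $F^\top F+J^\top J=I$, and $W\succeq0$. Suppose that
$$\sum_{t\ge0}|W^{1/2}F^t\xi|^2\le\kappa\Big(\sum_{t\ge0}|JF^t\xi|\Big)^2,\qquad\xi\in\mathbb R^n.\tag{20}$$
Then $\mathrm{tr}(W)\le C\kappa n\log(2n)$.

*Proof.* By Minkowski's inequality, (20) also holds for complex matrices in place of $\xi$, with Frobenius norms.

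Choose an orthonormal basis of $\mathbb C^n$ in which $F$ is upper triangular and its eigenvalues $\lambda_i$ have nondecreasing moduli. Put $Q=16n^4$. For $k\ge0$, *band* $k$ consists of the $n_k$ indices with
$$Q^{-k-1}<1-|\lambda_i|^2\le Q^{-k}.$$
Let $\Pi_k$ be the coordinate projection onto bands $0,\dots,k$. Its range is $F$-invariant. Set $\Pi_k=0$ and $n_k=0$ for $k<0$.

On the range of $\Pi_k$, the contraction $F^{4nQ^{k+1}}$ has spectral radius at most $e^{-2n}\le1/(4n)$. By the Cayley–Hamilton theorem, its $n$th power has norm at most $(1+\frac1{4n})^n-1\le1/2$. Hence
$$|F^{jQ^{k+2}}\Pi_k|_{\mathrm F}^2\le n2^{-8n^2j}\le4^{-j},\qquad j\ge1.\tag{21}$$

Put $s_0=0$, $s_k=2Q^{k-1}$ for $k\ge1$, and $Z_k=F^{s_k}\Pi_k$. Fix $k$ and define
$$X=(\Pi_k-F\Pi_kF^*)^{1/2},\qquad a_t=|JF^tX|_{\mathrm F},\qquad\phi_t=|F^t\Pi_k|_{\mathrm F}^2.$$
Applying (20) to $F^{s_k}X$, whose left side telescopes, gives
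$$\mathrm{tr}(WZ_kZ_k^*)\le\kappa\Big(\sum_{t\ge s_k}a_t\Big)^2.$$
Moreover, $a_t^2=\phi_t-2\phi_{t+1}+\phi_{t+2}$, so
$$\sum_{t\ge s}(t-s+1)a_t^2=\phi_s.\tag{22}$$

Write $T=Q^{k+2}$. Cauchy–Schwarz and (22) with $s=s_k/2$ give
$$\sum_{s_k\le t<2T}a_t\le\big(C\log(2n)\,\phi_{s_k/2}\big)^{1/2}.$$
By (21) for band $k-3$, we have $\phi_{s_k/2}\le1+n_{k-2}+n_{k-1}+n_k$; this is immediate when $k<3$. For $j\ge2$, (22) with $s=(j-1)T$ and (21) give $\sum_{jT\le t<(j+1)T}a_t\le2^{1-j}$. Summing over the at most $n$ nonempty bands yields
$$\sum_{k:\,n_k>0}\mathrm{tr}(WZ_kZ_k^*)\le C\kappa n\log(2n).\tag{23}$$

It remains to show that $\sum_{k:\,n_k>0}Z_kZ_k^*\succeq I/4$. Let $v_k$ be the component of a vector $v$ in band $k$, and let $F_k$ be the corresponding diagonal block of $F$. Then $Z_k^*v_k=(F_k^*)^{s_k}v_k$. Since $F_k$ is a contraction,
$$|Z_k^*v_k|^2\ge|\det F_k|^{2s_k}|v_k|^2\ge(1-2n/Q)|v_k|^2.$$
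The matrix $Y_k=\Pi_k-Z_kZ_k^*$ satisfies $0\preceq Y_k\preceq I$, so $|Y_kv_k|\le\sqrt{2n/Q}\,|v_k|$. From
$$|v_k|^2=\langle Z_k^*v,Z_k^*v_k\rangle+\langle v,Y_kv_k\rangle,$$
we obtain $|v_k|\le|Z_k^*v|+\sqrt{2n/Q}\,|v|$. Take the Euclidean norm over the nonempty bands. Since $\sqrt{2n^2/Q}\le1/2$, the required matrix inequality follows. Combine it with (23). ∎

The next proof uses a causal version of the passage from Carleson families to sparse families in dyadic analysis [18].

**Lemma 4.** For (19) with $x_0=0$, some controller achieves $\psi(x_t)\le C$ for every $t$ and every noise path.

*Proof.* *Step 1: A nominal input.* The controller recovers past noise from the state history. From zero initial values, define
$$y^j_{t+1}=(1-a_j)y_t^j+a_j\omega_t,\qquad\hat y^j_{t+1}=(1-a_j)\hat y_t^j+a_jy_t^j.$$
Put $f^j=4(y^j-\hat y^j)$ and $\hat\xi^j=y^j-2\hat y^j$. Direct substitution gives
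$$\hat\xi^j_{t+1}=(1+a_j)\hat\xi_t^j+a_j(\omega_t-f_t^j).$$
Since $|y_t^j|,|\hat y_t^j|\le1$,
$$|\hat\xi_t^j|\le3,\qquad|f_t^j|\le8,\qquad|f^j_{t+1}-f_t^j|\le16a_j,\qquad\Big|\sum_{s<t}f_s^j\Big|=\frac{4|\hat y^j_t|}{a_j}\le\frac4{a_j}.\tag{24}$$
Partition time into *$j$-blocks* of even length $\ell_j=M^{2j-1}$. Let $\bar f_t^j$ be the value of $f^j$ at the start of the current $j$-block. Then $|\bar f_t^j-f_t^j|\le16/M$.

*Step 2: An energy estimate.* There is an absolute constant $C_0$ such that every $j$-block $\mathcal I$ satisfies
$$\sum_{t\in\mathcal I}\sum_{i<j}(\bar f_t^i)^2\le C_0\ell_j.\tag{25}$$
To see this, split $f^i$ on $\mathcal I$ into its forced and free responses.

The transfer function from $\omega$ to $f^i$ is $4a_i(\zeta-1)/(\zeta-1+a_i)^2$. On the unit circle, $|\zeta-1+a_i|^2=a_i^2+(1-a_i)|\zeta-1|^2$. Its modulus is thus at most $8\min\{|\zeta-1|/a_i,\ a_i/|\zeta-1|\}$. The squares of these bounds have sum $O(1)$ over $i$. By Parseval's identity, the forced responses contribute $O(\ell_j)$.

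After $t$ steps, the free response is at most $8(1+a_it)(1-a_i)^t$. These responses contribute $O(\sum_{i<j}1/a_i)=O(\ell_j)$. Replacing $f$ by $\bar f$ contributes $O(N\ell_j/M^2)$. This proves (25).

*Step 3: Scheduling.* By (25), at least half of the times in each $j$-block satisfy
$$\sum_{i<j}(\bar f_t^i)^2\le2C_0.$$
Set $\hat u_t^j=2\bar f_t^j$ at the first $\ell_j/2$ such times, and $\hat u_t^j=0$ at the other times. This rule is causal. Considering the largest $j$ with $\hat u_t^j\ne0$ gives
$$|\hat u_t|^2\le8C_0+256.$$
The sum of $\bar f^j-\hat u^j$ over each $j$-block is zero, so its partial sums have magnitude at most $8\ell_j$.

Apply $u_t=\hat u_t+2D^{-1}\delta_t$, where $\delta=\xi-\hat\xi$. Since $D$ is unit lower triangular,
$$\delta^j_{t+1}=(1-a_j)\delta_t^j+a_j\Big(d_j^\top(f_t-\bar f_t)+d_j^\top(\bar f_t-\hat u_t)-\sum_{i<j}D_{ji}f_t^i\Big).$$
The first term in parentheses is $O(k/M)$. By (24), the other two have partial sums $O(k\ell_j)$. Summation by parts and $a_j\ell_j=1/M$ give $|\delta_t^j|=O(k/M)$.

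Hence $|D^{-1}\delta_t|=O(N^4/M)$. It follows that $|u_t|\le C$ and $\varepsilon|\xi_t|^2\le C\varepsilon N\le C$. ∎

**Lemma 5.** For (19) under the Riccati gain, the impulse response from $\omega$ to $z^k$ has absolute sum at least $k^2/2$.

*Proof.* *Step 1: An interpolation problem.* A unit impulse produces $\xi_0^j=a_j$. Identify a subsequent square-summable input with $u(\zeta)=\sum_{t\ge0}u_t\zeta^t$ in the Hardy space $\mathcal H^2$, with norm $\|\cdot\|$. Put $\zeta_j=1/(1+a_j)$.

The state is square summable exactly when $\xi^j_t=a_j\sum_{s\ge t}\zeta_j^{s-t+1}d_j^\top u_s$ for every $j$. Equivalently,
$$d_j^\top u(\zeta_j)=1+a_j,\qquad1\le j\le N.\tag{26}$$
In this case, $\|\xi^j\|\le|d_j|\,\|u\|$. The Riccati input $u^K$ minimizes $\|u\|^2+\varepsilon\|\xi\|^2$ subject to (26).

Let $T_j$ minimize $\|u\|$ subject to the first $j$ constraints. We compute it by the standard Blaschke–Potapov recursion. Start from $T_0=0$ and $\Phi_0=I$. Define
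$$\varphi_j(\zeta)=\frac{\zeta-\zeta_j}{1-\zeta_j\zeta},\qquad\kappa_j(\zeta)=\frac{1-\zeta_j^2}{1-\zeta_j\zeta}=1+\zeta_j\varphi_j(\zeta),\qquad v_j=\Phi_{j-1}(\zeta_j)^\top d_j,$$
$$\Phi_j=\Phi_{j-1}\Big(I+(\varphi_j-1)\frac{v_jv_j^\top}{|v_j|^2}\Big).$$
Here $v_j\ne0$, because $\det\Phi_{j-1}=\prod_{i<j}\varphi_i$ does not vanish at $\zeta_j$.

Inductively, $\Phi_j$ is unitary on the unit circle, and $\Phi_j\mathcal H^2$ is the solution space of the first $j$ homogeneous constraints. Since $T_{j-1}\perp\Phi_{j-1}\mathcal H^2$, the next minimization is a one-point interpolation problem. Its solution is
$$T_j-T_{j-1}=\beta_j\kappa_j\Phi_{j-1}v_j,\qquad\beta_j=\frac{1+a_j-d_j^\top T_{j-1}(\zeta_j)}{|v_j|^2}.\tag{27}$$

*Step 2: Successive reflections.* Let $\mathcal S_j$ be the reflection in the hyperplane $d_j^\top\mathbf p=1$. Put $\mathbf p_0=0$ and $\mathbf p_j=\mathcal S_j\mathbf p_{j-1}$. Since $|d_j|\ge1$, we have $|\mathbf p_j|\le2j$. Let $r_j=1-M^{-2j-1}$, so that $r_{j-1}<\zeta_j<r_j$. We claim that
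$$u^K(r_j)=\mathbf p_j+O(N^4/M),\qquad1\le j\le N.\tag{28}$$

For $r\in[0,1]$,
$$\kappa_j(r)=\frac{1+\zeta_j}{1+(1-r)/a_j}.$$
Thus $\kappa_j\le2/M$ on $[0,r_{j-1}]$, while $\kappa_j=2+O(1/M)$ and $\varphi_j=1+O(1/M)$ on $[r_j,1]$. Consequently, $\Phi_{j-1}=I+O(N/M)$ on $[r_{j-1},1]$, and $v_j=d_j+O(N|d_j|/M)$.

Assume inductively that $|T_{i-1}(\zeta_i)|\le2N+1$ for $i\le j$. Then $|\beta_i||d_i|=O(N)$. By (27), the increment $T_i-T_{i-1}$ equals $2\beta_id_i+O(N^2/M)$ on $[r_i,1]$, and it is $O(N/M)$ on $[0,r_{i-1}]$. In particular, $T_i$ varies by $O(N^3/M)$ on $[r_i,1]$. Substituting the value of $\beta_j$ gives
$$T_j(1)=\mathcal S_jT_{j-1}(1)+O(N^3/M).$$
Reflections are isometries, so the errors add. Hence $T_j=\mathbf p_j+O(N^4/M)$ on $[r_j,1]$, which closes the induction for large $C_1$. The later increments contribute $O(N^2/M)$ at $r_j$. Thus (28) holds with $T_N$ in place of $u^K$.

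Equation (27) also gives $\|T_N\|=O(N^2)$. By orthogonality and the optimality of $u^K$,
$$\|u^K-T_N\|^2=\|u^K\|^2-\|T_N\|^2\le\varepsilon\sum_j|d_j|^2\,\|T_N\|^2=O(\varepsilon N^7).$$
Evaluation at $r_j$ has squared norm $(1-r_j^2)^{-1}\le M^{2N+1}$. The choice of $\varepsilon$ now proves (28).

*Step 3: Total variation.* For $j\le k$, induction shows that the $j$th coordinate of $\mathbf p_j$ is $j+1$. For $j>k$, the $k$th coordinates satisfy
$$\mathbf p_j^k-\tfrac1k=-\nu\big(\mathbf p_{j-1}^k-\tfrac1k\big),\qquad\nu=\frac{k^2-1}{k^2+1}.$$
Since $k\ge4$, we have $\nu^k\ge1-2/k\ge1/2$. Thus $|\mathbf p_j^k-\mathbf p_{j-1}^k|\ge k$ for $k<j\le2k$.

By (28), the $k$th coordinate of $u^K$ has total variation at least $k^2-O(N^5/M)\ge k^2/2$ on $[0,r_N]$. The absolute sum of the coefficients of a power series bounds this variation. Finally, $z_{t+1}=u_t$. ∎
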